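# Dimensions of the solution set and the Greenberg-Pierskalla multiplier cone for essentially quasiconvex programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider minimizing an upper semicontinuous essentially quasiconvex function on $\mathbb R^n$ over a convex set, and suppose that the optimal value is attained and exceeds the unconstrained infimum. Then all solutions are certified by one cone of Greenberg-Pierskalla subgradients. We ask for how many positions of the feasible set the solution set has dimension at least $j$ while this cone has dimension at least $k$.

For $j,k\ge1$, we prove that the orientations for which this happens after some translation have Hausdorff codimension at least $jk-1$. Hence, for almost every orientation, every such translated problem has either a unique solution, or a one-dimensional solution set and a single ray of multipliers. When orientation and translation are counted together, the codimension is at least $(j+1)k-1$. Both bounds are attained whenever $j+k\le n$.

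**Keywords** quasiconvex programming · solution set · subdifferential · generic uniqueness · Hausdorff dimension

## 1 Introduction

A convex program may have many solutions, but they share their first-order information. Mangasarian [9] and Burke and Ferris [3] used this fact to describe the solution set from one of its points. A complementary theory explains how rarely several solutions occur: after almost every linear perturbation of a convex objective there is at most one, and stronger nondegeneracy properties hold as well, see [2, 4].

For essentially quasiconvex objectives, Suzuki and Kuroiwa [16] obtained invariance properties and descriptions of the solution set by means of the Greenberg-Pierskalla subdifferential. Later work treats non-essentially quasiconvex [17] and differentiable [7] objectives. These results do not say how large the solution set and its common cone of subgradients usually are. Linear perturbations are unsuitable for this question because they destroy quasiconvexity. Moving the feasible set preserves it. For fixed convex bodies, generic positions are understood through the theorem of Ewald, Larman and Rogers [5] and its extensions [6, 13, 15, 19]. A quasiconvex function, however, has uncountably many level sets, which may depend on the level very irregularly.

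We determine sharp bounds for the size of the exceptional positions, for upper semicontinuous essentially quasiconvex objectives and attained optimal values above the unconstrained infimum. The main result concerns all translations at once. A solution set of dimension at least $j\ge1$ and a multiplier cone of dimension at least $k\ge 1$ occur together only for a set of orientations of codimension at least $jk-1$. To our knowledge, it was not known even that these orientations form a null set when $jk\ge2$.

Section 2 fixes the setting. Section 3 contains two geometric estimates, one for nested convex sets and one for rotated ellipsoids. Section 4 proves the dimension bounds and their sharpness, and Section 5 relates them to earlier work.

## 2 Preliminaries

Let $n\ge2$. We write $B$ for the closed unit ball of $\mathbb R^n$, $|A|$ for Lebesgue measure, and $\pi_U$ for the orthogonal projection onto a subspace $U$. For a convex set $A$, the symbols $\operatorname{cl}A$, $\operatorname{ri}A$, $\dim A$ and $N_A(x)$ denote its closure, relative interior, affine dimension and normal cone at $x$. The orthogonal group $O(n)$ carries the operator norm and the Haar probability measure $\mu$. The *codimension* of a subset of a manifold is the dimension of the manifold minus the Hausdorff dimension of the subset.

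For $f:\mathbb R^n\to\mathbb R$, put $L_\alpha=\{x\mid f(x)<\alpha\}$. The function $f$ is *quasiconvex* if every $L_\alpha$ is convex. It is *essentially quasiconvex* if, in addition, all its local minimizers are global. Its Greenberg-Pierskalla subdifferential is
$$\partial^{GP}f(x)=\{v\mid \langle v,y-x\rangle<0\ \text{ for all } y\in L_{f(x)}\}.$$

From now on, $f$ is upper semicontinuous (usc) and essentially quasiconvex, and $F\subset\mathbb R^n$ is nonempty and convex. For $Q\in O(n)$ and $b\in\mathbb R^n$, consider the problem
$$\text{minimize } f(x)\quad\text{subject to } x\in QF+b,$$
with solution set $S(Q,b)$. We call $(Q,b)$ *active* if $S(Q,b)\neq\emptyset$ and the optimal value exceeds $\inf_{\mathbb R^n}f$. Some such restriction is necessary, as a constant objective shows.

**Theorem 1** [16, Theorem 7] *A point $x$ of a convex set $A$ minimizes $f$ over $A$ if and only if $\partial^{GP}f(x)\cap(-N_A(x))\ne\emptyset$.*

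For an active pair and $x\in S(Q,b)$, define the *multiplier cone*
$$\Lambda(Q,b)=\partial^{GP}f(x)\cap(-N_{QF+b}(x)).$$
It is a nonempty convex cone that does not contain $0$. The next lemma is a version of [16, Theorem 4].

**Lemma 1** *Let $(Q,b)$ be active with optimal value $\alpha$. Then $S(Q,b)\subset\operatorname{cl}L_\alpha$, the cone $\Lambda(Q,b)$ does not depend on $x$, and*
$$\langle v,y\rangle\le\langle v,x\rangle\le\langle v,y'\rangle \tag{1}$$
*for all $v\in\Lambda(Q,b)$, $x\in S(Q,b)$, $y\in\operatorname{cl}L_\alpha$ and $y'\in QF+b$. In particular, $\Lambda(Q,b)$ is orthogonal to $S(Q,b)-S(Q,b)$.*

*Proof* A solution is not a global minimizer of $f$, so it is not a local one. Hence it lies in $\operatorname{cl}L_\alpha$. For the point $x$ used in the definition of the cone, (1) is immediate. Any other solution $x'$ can serve as both $y$ and $y'$, so $\langle v,x'\rangle=\langle v,x\rangle$. Therefore $v$ also belongs to the cone defined at $x'$. ∎

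For $j\ge0$ and $k\ge1$, put
$$\mathcal M_{j,k}=\{(Q,b)\text{ active}\mid \dim S(Q,b)\ge j,\ \dim\Lambda(Q,b)\ge k\},$$
$$\mathcal R_{j,k}=\{Q\in O(n)\mid (Q,b)\in\mathcal M_{j,k}\text{ for some }b\}.$$
By Lemma 1, these sets are empty if $j+k>n$.

We need three classical facts. All ellipsoids below are solid, nondegenerate and centered at $0$.

First, by John's theorem (see [15]), a compact convex set $C$ with interior points satisfies $z+E\subset C\subset z+nE$ for some point $z$ and ellipsoid $E$.

Second, convex bodies $A,A'$ that are symmetric about $0$ satisfy the Rogers-Shephard type inequalities (cf. [14])
$$|A||A'|\le|A+A'|\,|A\cap A'|\le4^n|A||A'|. \tag{2}$$
Indeed, $z\mapsto|A\cap(z+A')|$ has integral $|A||A'|$ and vanishes outside $A+A'$. It is largest at $0$ by the Brunn-Minkowski inequality, and it is at least $2^{-n}|A\cap A'|$ on $\frac12(A+A')$.

Third, an $n\times p$ matrix of rank $p$ is uniquely a product $O\Delta$, where $O$ has orthonormal columns and $\Delta$ is upper triangular with positive diagonal. In these coordinates Lebesgue measure is
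$$c_{n,p}\prod_{i=1}^p\Delta_{ii}^{\,n-i}\,d\Delta\,dO, \tag{3}$$
where $dO$ is the $O(n)$-invariant probability measure [12, Section 2.1].

## 3 Covering and intersection properties of caps

In this section we fix $R\ge1$ and $\rho\in(0,1]$, and set $\kappa=\max\{R+1,2n\}$. Let $0<\varepsilon\le\frac12$ and $\delta=\sqrt\varepsilon$. The notation $a\lesssim a'$ means that $a$ is at most $a'$ times a constant depending only on $n,R,\rho$.

For an ellipsoid $E$ with semiaxes $a_1,\dots,a_n$, define
$$E^*=\{v\mid\langle v,x\rangle\le\varepsilon\text{ for all }x\in E\},\qquad \omega(E)=\prod_{i=1}^n\max\{a_i,\varepsilon/a_i\}.$$
The ellipsoid $E^*$ has the same axes as $E$, with semiaxes $\varepsilon/a_i$. Thus $E^{**}=E$, and comparison with boxes gives
$$\delta^n\le\omega(E)\lesssim|E+E^*|,\qquad |E+\delta B|\,|E^*+\delta B|\lesssim\delta^n\omega(E). \tag{4}$$
We call $E$ *admissible* if $E\cup E^*\subset\kappa B$. In that case $(\varepsilon/\kappa)B\subset E\cap E^*$.

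Let $K\subset RB$ be nonempty, compact and convex, and let $u$ be a unit vector. Put
$$K_\varepsilon=K+\varepsilon B,\qquad \gamma_K(v,x)=\max_{y\in K_\varepsilon}\langle v,y-x\rangle,$$
and define the *cap*
$$C(K,u)=\{x\in K_\varepsilon\mid\gamma_K(u,x)\le\varepsilon\}.$$
The cap contains a ball of radius $\varepsilon/2$. Choose $z=z(K,u)$ and $E=E(K,u)$ with
$$z+E\subset C(K,u)\subset z+nE.$$
Then $\frac{\varepsilon}{2n}B\subset E\subset(R+1)B$. Hence $E^*\subset2nB$, and $E$ is admissible.

The ellipsoid $E$ detects directions in a face of $K$, and $E^*$ detects directions in a normal cone.

**Lemma 2** *Let $W,U$ be subspaces and $0<r\le1$. If $x+(W\cap rB)\subset K$ and $u+(U\cap rB)\subset N_K(x)$, then*
$$W\cap\tfrac rnB\subset E(K,u),\qquad U\cap\tfrac r2B\subset E(K,u)^*.$$

*Proof* Since $u\in N_K(x)$, we have $u\perp W$ and $C(K,u)=\{y\in K_\varepsilon\mid\langle u,y-x\rangle\ge0\}$. So $x+(W\cap rB)\subset z+nE$, and taking differences gives the first inclusion.

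For $v\in U\cap rB$ and $y\in C(K,u)$,
$$\pm\langle v,y-x\rangle\le\langle u\pm v,y-x\rangle\le\varepsilon\|u\pm v\|\le2\varepsilon.$$
Applying this to $y=z\pm e$ with $e\in E$ gives $\langle v,e\rangle\le2\varepsilon$. ∎

Next we change the direction of a cap.

**Lemma 3** *Let $E=E(K,u)$ and $v\in u+\frac1{4n}E^*$. Then:*

(i) *$\gamma_K(v,x)\le2\varepsilon$ for all $x\in C(K,u)$;*

(ii) *for $\lambda\ge1$, the set $\{x\in K_\varepsilon\mid\gamma_K(v,x)\le\lambda\varepsilon\}$ lies in a translate of $4n\lambda E$.*

*Proof* Let $x_0$ maximize $\langle u,\cdot\rangle$ on $K_\varepsilon$. For $x\in K_\varepsilon$, put $t=\max\{1,\gamma_K(u,x)/\varepsilon\}$. Both $x_0$ and $x_0+(x-x_0)/t$ belong to the cap. Hence
$$x-x_0\in2ntE,\qquad |\langle v,x_0-x\rangle-\gamma_K(u,x)|\le t\varepsilon/2.$$
It follows that $\langle v,x_0-x\rangle\ge t\varepsilon/2$ if $t>1$, and that $-\varepsilon/2\le\langle v,x_0-x\rangle\le3\varepsilon/2$ if $t=1$. Therefore $0\le\gamma_K(v,x_0)\le\varepsilon/2$.

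The identity $\gamma_K(v,x)=\gamma_K(v,x_0)+\langle v,x_0-x\rangle$ now gives (i). It also shows that $\gamma_K(v,x)\le\lambda\varepsilon$ forces $t\le2\lambda$, which gives (ii). ∎

The following lemma covers the caps of a whole nested family. Packing central parts of caps is the method of [5] and [1] for a single body. Adding a point to its normal vector is Minty's device [11].

**Lemma 4** *Let $\mathcal K$ be a family of nonempty compact convex subsets of $RB$, totally ordered by inclusion. There is a finite family $\mathcal E$ of admissible ellipsoids with the following properties:*

(i) *for every $K\in\mathcal K$ and unit vector $u$, some $E\in\mathcal E$ satisfies $\beta^{-1}E\subset E(K,u)\subset\beta E$, where $\beta\ge1$ depends only on $n$;*

(ii) *$\sum_{E\in\mathcal E}\omega(E)\lesssim\varepsilon^{-1}\log(1/\varepsilon)$.*

*If $\mathcal K$ has only one member, the bound in* (ii) *can be replaced by $1$.*

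*Proof* With $z=z(K,u)$ and $E=E(K,u)$, define
$$\Omega(K,u)=z+u+\tfrac1{4n}(E+E^*).$$
We first prove a claim. Suppose that $K\subset K'$, that $y\in\Omega(K,u)\cap\Omega(K',u')$, and that
$$\operatorname{dist}(y,K_\varepsilon)\le\operatorname{dist}(y,K'_\varepsilon)+2\varepsilon. \tag{5}$$
Then $E\subset176nE'$, where $E'=E(K',u')$.

Write $y=x+v$ with $x\in z+\frac1{4n}E$ and $v\in u+\frac1{4n}E^*$. Write $y=x'+v'$ in the same way for $(K',u')$. The norms of $v$ and $v'$ lie in $[\frac12,\frac32]$. By Lemma 3 (i),
$$\operatorname{dist}(y,K_\varepsilon)\ge\|v\|-\frac{\gamma_K(v,x)}{\|v\|}\ge\|v\|-4\varepsilon.$$
Also $\operatorname{dist}(y,K'_\varepsilon)\le\|v'\|$, so (5) yields $\|v\|\le\|v'\|+6\varepsilon$. Since $x'-x=v-v'$,
$$\gamma_{K'}(v',x)=\gamma_{K'}(v',x')+\langle v',v-v'\rangle\le2\varepsilon+\|v'\|(\|v\|-\|v'\|)\le11\varepsilon.$$
The set $x+\frac12E$ lies in $K_\varepsilon\subset K'_\varepsilon$ and is symmetric about $x$. The affine function $\gamma_{K'}(v',\cdot)$ is nonnegative on this set, and hence at most $22\varepsilon$ there. By Lemma 3 (ii), the set lies in a translate of $88nE'$. Taking differences proves the claim.

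Now divide the pairs $(K,u)$ into classes according to $\lfloor\log_2|E(K,u)|\rfloor$. The number of classes is $\lesssim\log(1/\varepsilon)$. The sets
$$\widetilde\Omega(K,u)=\{(y,s)\mid y\in\Omega(K,u),\ |s-\operatorname{dist}(y,K_\varepsilon)|\le\varepsilon\}$$
lie in a ball of $\mathbb R^{n+1}$ of radius $\lesssim1$. By (4), their volumes are $\gtrsim\varepsilon\,\omega(E(K,u))\ge\varepsilon\delta^n$. In each class, select a maximal collection of pairs whose sets $\widetilde\Omega$ are disjoint. These collections are finite. Their ellipsoids form $\mathcal E$, and adding volumes gives (ii).

Every set $\widetilde\Omega(K,u)$ meets the set of a selected pair in the same class. The two members of $\mathcal K$ involved are nested and satisfy (5). By the claim, one of the two ellipsoids lies in $176n$ times the other. Their volumes differ by a factor of at most $2$. Mapping the second ellipsoid linearly onto $B$ and comparing semiaxes gives the reverse inclusion with factor $2(176n)^{n-1}$. This proves (i).

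If $\mathcal K=\{K\}$, then (5) is automatic and the claim applies in both directions. A maximal disjoint collection of the sets $\Omega(K,u)$ then gives (i) with $\sum\omega(E)\lesssim1$. ∎

The second estimate is the source of the product $jk$.

**Lemma 5** *Let $j,k\ge1$ with $p=j+k\le n$, and let $E,G$ be admissible ellipsoids. Let $Z(E,G)$ be the set of $Q\in O(n)$ for which there are orthogonal subspaces $W,U$ of dimensions $j,k$ with*
$$W\cap\rho B\subset E\cap QG,\qquad U\cap\rho B\subset E^*\cap QG^*. \tag{6}$$
*Then $\mu(Z(E,G))\lesssim\varepsilon^{jk}\,\omega(E)\,\omega(G)$.*

*Proof* The set $Z(E,G)$ is closed, because Grassmannians are compact. Regard
$$P_E=E^j\times(E^*)^k,\qquad P_G=G^j\times(G^*)^k$$
as sets of $n\times p$ matrices. Let $\mathcal X$ consist of the matrices in $P_E$ whose least singular value is at least $\rho/4$. We estimate $|\mathcal X\cap QP_G|$ from above on average, and from below on $Z(E,G)$.

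*Step 1.* Fix $X=O_0\Delta_0\in\mathcal X$, factored as in (3). The diagonal entries of $\Delta_0$ are at least $\rho/4$. Let $\mathcal D$ be the set of upper triangular $p\times p$ matrices whose diagonal entries lie in $[1,2]$, whose entries $(i,l)$ with $i\le j<l$ lie in $[0,\varepsilon]$, and whose other entries above the diagonal lie in $[0,1]$. In the space of upper triangular matrices, $\mathcal D$ has volume $\varepsilon^{jk}$.

The map $\Delta\mapsto\Delta_0\Delta$ on that space has determinant $\prod_l\prod_{i\le l}(\Delta_0)_{ii}\gtrsim1$. So $\Delta_0\mathcal D$ has volume $\gtrsim\varepsilon^{jk}$, and its members have diagonal entries at least $\rho/4$.

Since $\varepsilon G\subset\kappa^2G^*$, we have $X'\Delta\in2p\kappa^2P_G$ for all $X'\in P_G$ and $\Delta\in\mathcal D$. Thus $2p\kappa^2P_G$ contains
$$\{O\Delta'\mid O\Delta_0\in P_G,\ \Delta'\in\Delta_0\mathcal D\}.$$
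Under $\mu$, the matrix $Q^\top O_0$ has distribution $dO$. Hence (3) gives
$$\varepsilon^{jk}\,\mu\{Q\mid Q^\top X\in P_G\}\lesssim|P_G|.$$
Integrating over $X\in\mathcal X$, we obtain
$$\int|\mathcal X\cap QP_G|\,d\mu(Q)\lesssim\varepsilon^{-jk}|P_E||P_G|. \tag{7}$$

*Step 2.* Let $Q\in Z(E,G)$. Let the columns of $X_0$ be an orthonormal basis of $W$ followed by one of $U$. The convex set $P=P_E\cap QP_G$ contains $0$ and $\rho X_0$, and its members have norm at most $\kappa\sqrt p$. Therefore
$$\frac\rho2X_0+\frac{\rho}{4\kappa\sqrt p}P\subset\mathcal X\cap QP_G.$$
Together with (2), this gives
$$|\mathcal X\cap QP_G|\gtrsim|E\cap QG|^j\,|E^*\cap QG^*|^k\ge\frac{|P_E||P_G|}{|E+QG|^j\,|E^*+QG^*|^k}. \tag{8}$$

*Step 3.* We bound the denominator in (8). By (6), $\|\pi_Ux\|\le2\varepsilon/\rho$ on $E+QG$. Since this set lies in $2\kappa B$, its volume is $\lesssim\varepsilon^k$.

For a second bound, take a maximal $(5\varepsilon/\rho)$-separated subset of $U\cap2\delta B$. It has $\gtrsim\delta^{-k}$ points, and the translates of $E+QG$ by these points are disjoint. Thus
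$$|E+QG|\lesssim\delta^k\,|(E+\delta B)+(QG+\delta B)|.$$
The intersection of $E+\delta B$ and $QG+\delta B$ contains $(W\cap\rho B)+\delta B$, so its volume is $\gtrsim\delta^{n-j}$. Using (2), we conclude that
$$|E+QG|\lesssim\min\{\varepsilon^k,\ \delta^{p-n}|E+\delta B||G+\delta B|\}.$$
Exchanging $(E,G,W,j)$ with $(E^*,G^*,U,k)$ gives
$$|E^*+QG^*|\lesssim\min\{\varepsilon^j,\ \delta^{p-n}|E^*+\delta B||G^*+\delta B|\}.$$
Use the second bound for one factor of each kind and the first bound for all remaining factors. By (4),
$$|E+QG|^j|E^*+QG^*|^k\lesssim\varepsilon^{k(j-1)+j(k-1)}\,\delta^{2p}\,\omega(E)\omega(G)=\varepsilon^{2jk}\omega(E)\omega(G).$$
Insert this in (8), integrate over $Z(E,G)$, and compare with (7). ∎

## 4 Dimensions of the solution set and the multiplier cone

We can now prove the main result.

**Theorem 2** *Let $f:\mathbb R^n\to\mathbb R$ be usc and essentially quasiconvex, let $F$ be nonempty and convex, and let $j,k\ge1$ with $j+k\le n$. Then $\mathcal R_{j,k}$ has codimension at least $jk-1$ in $O(n)$.*

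*Proof* Let $(Q,b)\in\mathcal M_{j,k}$ have optimal value $\alpha$. Choose $x\in\operatorname{ri}S(Q,b)$ and a unit vector $u\in\operatorname{ri}\Lambda(Q,b)$, and put $x^0=Q^\top(x-b)$. There are subspaces $W,U$ of dimensions $j,k$ and a positive integer $R$ such that
$$x+(W\cap R^{-1}B)\subset S(Q,b),\quad u+(U\cap R^{-1}B)\subset\Lambda(Q,b),\quad \|x\|,\|x^0\|\le R-1.$$
By Lemma 1, $W\perp U$. Let $\mathcal R^R$ be the set of $Q$ admitting such data with a given $R$. As $\mathcal R_{j,k}$ is the countable union of these sets, it suffices to treat one nonempty $\mathcal R^R$.

Apply Lemma 4 to the nested family of all nonempty sets $\operatorname{cl}L_t\cap RB$, $t\in\mathbb R$, and call the result $\mathcal E$. Apply it also to the single set $K^0=\operatorname{cl}F\cap RB$, and call the result $\mathcal G$.

Let $Q\in\mathcal R^R$, with data as above. By Lemma 1, the hypotheses of Lemma 2 hold with $r=1/R$ for both
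$$(\operatorname{cl}L_\alpha\cap RB,\ x,\ u,\ W,\ U)\quad\text{and}\quad(K^0,\ x^0,\ -Q^\top u,\ Q^\top W,\ Q^\top U).$$
Put $\rho=1/(2n\beta R)$. The inclusions in Lemma 4 (i) also hold between the starred ellipsoids. So there are $E\in\mathcal E$ and $G\in\mathcal G$ with
$$W\cap2\rho B\subset E\cap QG,\qquad U\cap2\rho B\subset E^*\cap QG^*.$$

Let $Q'\in O(n)$ satisfy $\|Q'-Q\|\le\varepsilon/\kappa$. For $w\in W\cap2\rho B$,
$$Q'^\top w\in Q^\top w+(\varepsilon/\kappa)B\subset2G.$$
The same argument applies to $U$ and $G^*$. Hence $Q'\in Z(E,G)$.

By Lemmas 4 and 5, the $(\varepsilon/\kappa)$-neighborhood of $\mathcal R^R$ therefore has measure at most
$$\sum_{E\in\mathcal E}\sum_{G\in\mathcal G}\mu(Z(E,G))\lesssim\varepsilon^{jk}\sum_{E\in\mathcal E}\omega(E)\sum_{G\in\mathcal G}\omega(G)\lesssim\varepsilon^{jk-1}\log(1/\varepsilon).$$
This holds for all $\varepsilon\in(0,\frac12]$. So the upper box dimension of $\mathcal R^R$, and hence its Hausdorff dimension, is at most $\dim O(n)-jk+1$. ∎

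**Corollary 1** *For almost every $Q\in O(n)$, the following holds for every $b$ such that $(Q,b)$ is active. Either $S(Q,b)$ is a point, or $S(Q,b)$ is one-dimensional and $\Lambda(Q,b)$ is a ray.*

*Proof* The statement can fail only on $\mathcal R_{2,1}\cup\mathcal R_{1,2}$. This set is empty if $n=2$, and it is null by Theorem 2 if $n\ge3$. ∎

One objective function shows that Theorem 2 is sharp for all $j$ and $k$.

*Example 1* Let $A_t$ be the rotation through the angle $t$ in the $(x_1,x_n)$-plane, and consider the cubes
$$C_t=e^{2t}A_t[-1,1]^n.$$
Since $\|A_sx\|_\infty\le e^{|s|}\|x\|_\infty$, for $x\ne0$ the function $t\mapsto e^{-2t}\|A_{-t}x\|_\infty$ decreases strictly from $\infty$ to $0$. Let $t(x)$ be the point where it equals $1$. Put $f(x)=e^{t(x)}$ and $f(0)=0$. Then
$$\{f\le e^t\}=C_t,\qquad\{f<e^t\}=\operatorname{int}C_t,$$
so $f$ is continuous and essentially quasiconvex.

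Let $e_1,\dots,e_n$ be the standard basis, let $F=\operatorname{span}\{e_{n-j+1},\dots,e_n\}$, and put
$$\mathcal Z=\{Q\in O(n)\mid QF\perp e_1,\dots,e_k\}.$$
This is a submanifold of codimension $jk$ that contains the identity $I$.

For $Q\in\mathcal Z$ and $t\in\mathbb R$, take $b=e^{2t}A_t(e_1+\dots+e_k)$. The affine subspace $A_tQF+b$ lies in the supporting hyperplanes of $C_t$ with normals $A_te_1,\dots,A_te_k$, and its points near $b$ belong to $C_t$. So the solution set has dimension $j$, and these $k$ normals are multipliers. Thus $A_tQ\in\mathcal R_{j,k}$.

The function $Q\mapsto\langle e_1,Qe_n\rangle$ vanishes on $\mathcal Z$ and has nonzero derivative along $A_t$ at $t=0$. Hence $(t,Q)\mapsto A_tQ$ is an immersion of $\mathbb R\times\mathcal Z$ near $(0,I)$. It follows that $\mathcal R_{j,k}$ has codimension exactly $jk-1$.

If $j=k=1$, then $\mathcal R_{1,1}=O(n)$, because every line is orthogonal to some $A_te_1$. So the second alternative in Corollary 1 cannot be dropped.

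That alternative disappears when the translation is generic too. The proof excludes directions from the secants of the exceptional set, a method familiar from singular sets of convex functions [18].

**Theorem 3** *Let $f$ and $F$ be as in Theorem 2, and let $j\ge0$, $k\ge1$, $j+k\le n$. Put $d=n(n+1)/2$ and $q=(j+1)k-1$. Then $\mathcal M_{j,k}$ is covered by countably many Lipschitz images of subsets of $\mathbb R^{d-q}$. In particular, it has codimension at least $(j+1)k-1$ in $O(n)\times\mathbb R^n$.*

*Proof* It suffices to work in one smooth chart $\theta\mapsto(Q_\theta,b_\theta)$, defined on an open subset of $\mathbb R^d$. Write $g_\theta(z)=Q_\theta z+b_\theta$. A *datum* is a tuple $\tau=(\theta,z_0,\dots,z_j,v_1,\dots,v_k)$ such that $(Q_\theta,b_\theta)$ is active, the points $x_i=g_\theta(z_i)$ are affinely independent solutions, and the $v_l$ are linearly independent multipliers. Every point of $\mathcal M_{j,k}$ in the chart comes from a datum.

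Fix a datum $\tau$, and define $T:\mathbb R^d\to\mathbb R^{(j+1)\times k}$ by
$$(T\eta)_{il}=\langle v_l,D_\theta g_\theta(z_i)\,\eta\rangle.$$
We show that $T$ is onto. As $\eta$ varies, the velocities $D_\theta g_\theta(z_i)\eta$ take the form $Ax_i+a$, with $A$ an arbitrary skew-symmetric matrix and $a$ an arbitrary vector. The spaces $W=\operatorname{span}\{x_i-x_0\}$ and $U=\operatorname{span}\{v_l\}$ are orthogonal by Lemma 1.

Given $y_0,\dots,y_j\in U$, let $A_0$ vanish on $W^\perp$ and send $x_i-x_0$ to $y_i-y_0$. Then $A=A_0-A_0^\top$ and $a=y_0-Ax_0$ satisfy $Ax_i+a=y_i$. So $T$ is onto. Choose a $q$-dimensional subspace $Y$ that $T$ maps isomorphically onto the matrices whose entries sum to zero.

We claim that, for some constant $c$ and all data $\tau',\tau''$ near $\tau$,
$$\|\theta''-\theta'\|\le c\,\|\pi_{Y^\perp}(\theta''-\theta')\|. \tag{9}$$
Otherwise there is a sequence of pairs $\tau',\tau''$ tending to $\tau$ along which $(\theta''-\theta')/\|\theta''-\theta'\|$ tends to a unit vector $\eta\in Y$. After exchanging names and passing to a subsequence, we may assume that the optimal values satisfy $\alpha'\le\alpha''$.

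Then $g_{\theta'}(z_i')\in\operatorname{cl}L_{\alpha'}\subset\operatorname{cl}L_{\alpha''}$, while $g_{\theta''}(z_i')$ is feasible for $\theta''$. By (1),
$$\langle v_l'',\,g_{\theta''}(z_i')-g_{\theta'}(z_i')\rangle\ge0\quad\text{for all }i,l.$$
Dividing by $\|\theta''-\theta'\|$ and taking the limit shows that all entries of $T\eta$ are nonnegative. They sum to zero, so $T\eta=0$ and $\eta=0$. This contradiction proves (9).

By (9), the parameters of the data near $\tau$ form a Lipschitz graph over a subset of $Y^\perp$. The data form a separable metric space, so countably many such neighborhoods cover them. ∎

The cases $(j,k)=(1,1)$ and $(0,2)$ show that, outside a null set of pairs $(Q,b)$, every active problem has one solution and one ray of multipliers.

*Example 2* Let $f(x)=\max\{x_1,\dots,x_k\}$, and let $F$ be a $j$-dimensional subspace. The conditions $QF\perp e_1,\dots,e_k$ and $b_1=\dots=b_k$ define a submanifold of codimension $jk+k-1$. On it, $S(Q,b)=QF+b$ and $e_1,\dots,e_k\in\Lambda(Q,b)$. So Theorem 3 is sharp.

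*Remark 1* Without upper semicontinuity, $\Lambda(Q,b)$ may be empty [16, Example 1]. Replace it by the convex cone of all $v$ satisfying (1). This cone contains a nonzero vector, because $L_\alpha$ and $QF+b$ are disjoint nonempty convex sets and the solutions lie in $\operatorname{cl}L_\alpha$. The proofs of Theorems 2 and 3 then apply unchanged. In particular, the bound $\dim S(Q,b)\le1$ in Corollary 1 holds for every real-valued essentially quasiconvex function.

## 5 Comparisons

Suzuki and Kuroiwa proved that $\partial^{GP}f$ is constant on the relative interior of a solution set [16, Theorem 6]. Theorem 2 restricts the directions in which this constant cone can be large.

**Corollary 2** *Let $f,j,k$ be as in Theorem 2. Let $\mathcal W$ be the set of $j$-dimensional subspaces $W$ for which there is a point $x$ such that $f(x)>\inf f$, $\dim\partial^{GP}f(x)\ge k$, and $f$ is constant near $x$ on $x+W$. Then $\mathcal W$ has codimension at least $jk-1$ in the Grassmannian.*

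*Proof* Fix a $j$-dimensional subspace $F$, and suppose that $QF=W\in\mathcal W$, with $x$ as in the statement. The points of $x+W$ near $x$ lie in $\operatorname{cl}L_{f(x)}$, so $\partial^{GP}f(x)\subset W^\perp$. By Theorem 1, $x\in S(Q,x)$. Moreover $\dim S(Q,x)=j$ and $\Lambda(Q,x)=\partial^{GP}f(x)$. Hence $Q\in\mathcal R_{j,k}$. The map $Q\mapsto QF$ is locally a coordinate projection, so taking preimages preserves codimension. ∎

Ewald, Larman and Rogers [5] proved that the directions of boundary segments of one convex body have dimension at most $n-2$. By Example 1, the level sets of a quasiconvex function can together contain segments in every direction. Corollary 2, with $(j,k)=(1,2)$, recovers the bound $n-2$ over all non-minimal levels at once, for segments in whose relative interior $\partial^{GP}f$ is larger than a ray.

For two fixed convex bodies, the rotations that produce parallel segments in parallel supporting hyperplanes form a null set [15, Section 2.3]. Fu, Pokorný and Rataj [6, Theorem A] proved that the pairs formed by the direction of a boundary segment and a normal along it have $\sigma$-finite $(n-2)$-dimensional Minkowski content. In our setting, these results concern $j=k=1$ and one prescribed optimal value. For a prescribed value, the proof of Theorem 2 uses the last assertion of Lemma 4 twice and gives codimension at least $jk$, for all $j,k\ge1$. Allowing all optimal values lowers this bound by one.

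Larman and Rogers [8] treated boundary segments parallel to a fixed hyperplane, and related results appear in [13]. Applied to truncated epigraphs, their theorem shows that $\mathcal R_{1,1}$ is null when $f$ is convex and $F$ is a line. This argument needs a convex epigraph, and Example 1 shows that its conclusion fails for quasiconvex functions. Lemma 4 uses only that the level sets are convex and nested.

Finally, Mas-Colell and Neuefeind [10] studied generic single-valuedness of demand, where the feasible sets are budget sets. Theorem 3 concerns motions of an arbitrary convex set and bounds the exceptional set for each pair of dimensions.

## 6 Conclusion

For usc essentially quasiconvex programs whose optimal value is attained above the unconstrained infimum, we have bounded how often a large solution set and a large multiplier cone occur together. The sharp codimension bound is $jk-1$ for orientations, with all translations allowed, and $(j+1)k-1$ for rigid motions. For almost every orientation, the sets described by the characterizations in [16] are therefore at most one-dimensional at every active position of the feasible set.
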